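# A Quasipolynomial Time Approximation Scheme for Vehicle Routing with a Mixed Fleet and Exact Loads

Claude

*Autonomous unpublished manuscript*

**Abstract** A mixed fleet is a finite list of vehicles, each with its own depot, capacity, fixed cost and cost per unit distance, and each making at most one tour. We give a deterministic quasipolynomial time approximation scheme for serving unit-demand customers with such a fleet in $\mathbb R^d$ for constant $d$, and in every metric of constant doubling dimension. No capacity is exceeded and no vehicle is added. One may even prescribe the exact number of customers on each tour. In the same metrics, the scheme handles location routing with hard depot capacities, and unsplittable demands that take a constant number of values. On stars, by contrast, routing with exact loads is APX-hard.

**Keywords** Vehicle routing · Heterogeneous fleet · Hard capacities · Approximation schemes · Doubling metrics

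## 1 Introduction

In 1984 Golden, Assad, Levy and Gheysens [10] studied vehicle routing with several types of vehicles. In 1999 Taillard [18] considered the case in which only a given number of each type is available. Many heuristics and exact methods followed [13]. Approximation schemes have mostly stayed with a simpler model, where all vehicles are alike and one more can always be sent.

Das and Mathieu [6] gave the first scheme for that model that works in the plane for every capacity. Their dynamic program knows the load of a tour only approximately. They remark at the end of their paper that it can respect a bound on the number of tours, provided each tour may be overloaded by a factor $1+\epsilon$.

We ask how much control over the loads such a scheme can have. *Can we dictate exactly how many customers each vehicle serves, a different number for each, and still come within $1+\epsilon$ of the cheapest routes?* We show that we can.

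**Vehicle routing with exact loads.** The input consists of $n$ customers and a set of depots in a metric space, a list of $m$ vehicles, and an integer $f$. Put $N=n+m$.

- Each depot $s$ has a rate $r_s>0$, the cost per unit distance of its vehicles, and a table $\psi_s$.
- Each vehicle $j$ belongs to a depot $s(j)$ and has a table $\varphi_j$.
- A table is an arbitrary map from $\{0,\dots,n\}$ to $\mathbb Q_{\ge0}\cup\{\infty\}$.

A solution $S$ partitions the customers among the vehicles. Vehicle $j$ serves its $x_j\ge 0$ customers on one tour $T_j$, which starts and ends at $s(j)$. We call $x_j$ its *load*. The cost of $S$ is $\mathrm{travel}(S)+\Phi(S)$, where

$$\mathrm{travel}(S)=\sum_j r_{s(j)}\,\mathrm{len}(T_j),\qquad \Phi(S)=\sum_j\varphi_j(x_j)+\sum_s\psi_s\Big(\sum_{j:\,s(j)=s}x_j\Big).$$

If more than $f$ loads are positive, we set $\Phi(S)=\infty$. Thus $\Phi$ depends only on the loads.

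Tables can express capacities, minimum loads, exact loads and fixed costs. Depots may coincide, so every vehicle can have its own rate; only vehicles that share a table $\psi_s$ must share a rate. Customers may also coincide, which covers splittable demands written in unary.

**Approximation algorithms.** Consider first one depot and an unlimited supply of vehicles of capacity $k$. In the plane, polynomial time schemes for restricted $k$ appear in [1, 3, 11]. The quasipolynomial scheme of [6] covers all $k$ and also allows many depots. For one depot, Sitters [17] reduced the time to $n^{O_\epsilon(\log\log n)}$. Jayaprakash and Salavatipour [12] gave quasipolynomial schemes for bounded doubling dimension, treewidth or highway dimension. Mathieu and Zhou [15] gave a PTAS on trees.

For a limited fleet of identical vehicles in a general metric, Lai et al. [14] obtained a constant factor when the number of depots is fixed. Zhao and Xiao [20] recently removed that restriction. They also obtained a constant factor for location routing with hard depot capacities no smaller than the vehicle capacity, where earlier work [4] violated the depot capacities. Goemans and Williamson [9] gave a 4-approximation for partitioning a metric into cycles of exactly $k$ points. For many depots and vehicles with different hard capacities, we know of no earlier constant factor, even in the plane.

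**Our results.** A metric has doubling dimension at most $d$ if every ball is covered by $2^d$ balls of half the radius. Euclidean space $\mathbb R^d$ has doubling dimension $O(d)$. Running times omit a factor polynomial in the bit length of the input.

**Theorem 1 (Main Theorem).** *For every $d$ there is a constant $c$ with the following property. Given $\epsilon\in(0,1/2]$ and an instance of doubling dimension at most $d$, the Exact-Load Scheme deterministically computes, in time $N^{(\log N/\epsilon)^{c}}$, a solution of cost at most*
$$(1+O(\epsilon))\,\mathrm{travel}(S)+\Phi(S)$$
*for every solution $S$.*

**Corollary 1.** *For unit demands and constant doubling dimension, each of the following problems has a deterministic quasipolynomial time approximation scheme that violates no constraint.*

1. *Routing a mixed fleet, in which each vehicle has its own depot, positive rate, fixed cost, and capacity or prescribed load.*
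2. *Location routing with opening costs, a vehicle capacity, and arbitrary hard depot capacities.*
3. *Partitioning the points into cycles of exactly $k$ points with minimum total length, where $k$ is part of the input.*

To our knowledge, these are the first approximation schemes for these problems in this generality, even in the plane. For the classical single-depot problem in the plane, [17] remains faster.

**Theorem 2 (Several Kinds of Customers).** *Fix $d$ and $t$. Suppose that there are $t$ kinds of customers, and that loads and the arguments of the tables are vectors counting each kind. Then Theorem 1 still holds, with constants depending on $d$ and $t$. In particular, parts 1 and 2 of Corollary 1 extend to unsplittable demands with at most $t$ distinct values.*

Our last result shows that the schemes for trees and bounded treewidth [12, 15] have no counterpart here, unless NP has quasipolynomial time algorithms.

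**Theorem 3 (Stars).** *Routing with exact loads is APX-hard on stars with unit edges. This holds with one depot at the center, customers on the leaves, and the same prescribed load for all vehicles.*

**Where previous approaches fail.** The schemes of [6] and [12] round loads and pay for the rounding with extra tours. Our fleet may have no vehicle to spare and no spare capacity in any vehicle.

It does not help to compute a slightly overloaded solution first. Take two depots at distance $\Delta$, each with one vehicle of capacity $k$ and rate 1. Put $k+1$ customers at the first depot and $k-1$ at the second. An overload of one customer gives cost zero, while the true optimum is $2\Delta$. So some counts must be exact, yet a dynamic program cannot afford an exact count for every tour.

**Overview of our approach.** We group the tours into *pools*. The tours of a pool have the same rate, nearby depots and nearly equal loads. Each of them also serves a noticeable fraction of its customers in one common small region, the *anchor* of the pool.

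The dynamic program estimates the load of each tour but counts the total load of each pool exactly. The errors in a pool therefore sum to zero. They are also tiny compared with the number of customers that each tour has in the anchor. One exchange of customers inside the anchor removes them all at small cost. Only polylogarithmically many pools matter in any box of the dissection, so exact totals are affordable.

**Related techniques.** The dissection follows Arora [2] and Talwar [19]. Rounding loads at every level, and removing a cheap interval of consecutive customers from a tour, are ideas of Das and Mathieu [6]; see also [12]. For identical vehicles at one depot, Sitters [17] records only the total load of the tours of each type and repairs individual loads afterwards. What we add is the anchor, which makes the repair exact for arbitrary prescribed loads and needs no extra tour. We also arrange the pools so that any number of depots and rates can be handled.

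## 2 Preliminaries

We call customers and depots *points*. We assume that $n\ge2$, that $d$ and $1/\epsilon$ are positive integers, and that every depot has a vehicle. Then there are at most $N$ points, and the tours of a solution have at most $N$ edges in all. As usual, we treat Euclidean distances as exactly computable.

**Lemma 1 (Packing).** *Let $i\ge0$ be an integer. A set with pairwise distances greater than $\delta$ has at most $2^{d(i+1)}$ points in any ball of radius $2^i\delta$.*

*Proof* Cover the ball with $2^{d(i+1)}$ balls of radius $\delta/2$. Each contains at most one point of the set. ∎

The next lemma holds in any metric and is the source of exactness.

**Lemma 2 (Rebalancing).** *Let $T_1,\dots,T_g$ be tours with loads $y_1,\dots,y_g$. Let $x_1,\dots,x_g$ be nonnegative integers with $\sum x_i=\sum y_i$, and let $A$ be a set of diameter at most $w$. Suppose that each $T_i$ serves at least $\max\{1,(y_i-x_i)/\epsilon\}$ customers in $A$. Then in polynomial time we can move customers between the tours so that $T_i$ has load exactly $x_i$ and the total length is at most*
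$$(1+\epsilon)\sum_i\mathrm{len}(T_i)+2gw.$$

*Proof* Say that $T_i$ has a surplus if $y_i>x_i$ and a deficit if $y_i<x_i$. Let $g^+$ and $g^-$ be the numbers of such tours.

Consider a tour with surplus $e=y_i-x_i$. List its customers in $A$ in tour order, and divide the first $e/\epsilon$ of them into $1/\epsilon$ consecutive blocks of size $e$. The blocks span edge-disjoint parts of $T_i$. By the triangle inequality, the path through the customers of some block has length at most $\epsilon\,\mathrm{len}(T_i)$. Delete that block from $T_i$ by shortcutting.

Concatenate the deleted blocks into one path. It lies in $A$, so its length is at most $\epsilon\sum_i\mathrm{len}(T_i)+g^+w$. The total surplus equals the total deficit, so we can cut this path into consecutive pieces whose sizes are the deficits.

Insert each piece into its deficit tour, directly after one of that tour's customers in $A$. This costs at most the length of the piece plus $2w$. The total increase is at most $\epsilon\sum_i\mathrm{len}(T_i)+(g^++2g^-)w$, and $g^++2g^-\le 2g$. ∎

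## 3 The Algorithm

The scheme tries polynomially many dissections. For each one it finds the best *structured solution*, in which loads are correct pool by pool, and then corrects them tour by tour.

> **Algorithm Exact-Load Scheme**
>
> 1. Find the best solution with travel cost zero, if there is one.
> 2. For each guess $W$ and each dissection of Sect. 3.1:
>    - compute a structured solution (Sect. 3.2) that minimizes the extended objective, using the dynamic program of Sect. 4;
>    - turn it into tours with exactly the declared loads (Sect. 3.3).
>
> **Output:** the cheapest solution found.

A solution with travel cost zero serves each location from the depots at that location. Step 1 is therefore a knapsack-type computation. It scans the vehicles, grouped by location and by depot. It remembers the number of vehicles used and the loads so far at the current location and the current depot. This takes polynomial time.

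### 3.1 Preprocessing

**Rates and windows.** Round every rate up to a power of $1+\epsilon$. Guess $W>0$, the cost (rate times length) of the most expensive edge in the solution we compete with. There are at most $N^3$ guesses. Put

$$\kappa=2^{2d+4},\qquad L=\lceil\log_2(4\kappa N^2/\epsilon)\rceil,\qquad b(r)=\Big\lfloor\log_2\frac{\epsilon W}{Nr}\Big\rfloor .$$

Then

$$\frac{\epsilon W}{2N}<r\,2^{b(r)}\le\frac{\epsilon W}{N}.\tag{1}$$

The *window* of rate $r$ consists of the levels $b(r),\dots,b(r)+L$. Distances below the window are negligible for a vehicle of rate $r$, and distances above it are too expensive. Let $\ell_{\min}$ and $\ell_{\max}$ be the lowest and highest levels in any window. Their difference is polynomial in the bit length of the input and $1/\epsilon$.

**Dissection.** For each level $\ell\in[\ell_{\min},\ell_{\max}]$, fix an ordered maximal set $Y_\ell$ of points with pairwise distances greater than $2^{\ell-2}$. Choose one number $\rho\in[1,2]$.

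The level-$\ell$ *center* of a point is the first member of $Y_\ell$ within distance $\rho2^{\ell-2}$ of it. It exists by maximality. Two points lie in the same level-$\ell$ *box* if they have the same center at every level from $\ell$ to $\ell_{\max}$. The boxes form a forest whose roots are at level $\ell_{\max}$. We regard boxes at different levels as different, even if they contain the same points.

**Lemma 3.** *A level-$\ell$ box has diameter at most $2^\ell$ and at most $2^{5d}$ children. If $\rho$ is uniform in $[1,2]$, then points $u,v$ lie in different level-$\ell$ boxes with probability at most $\kappa\,\mathrm{dist}(u,v)/2^\ell$.*

*Proof* The diameter is at most $2\rho2^{\ell-2}\le2^\ell$. The children of the box have distinct centers in $Y_{\ell-1}$. These lie within $2^\ell+2^{\ell-2}\le 2^4\cdot2^{\ell-3}$ of any fixed point of the box, so Lemma 1 bounds their number by $2^{5d}$.

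Suppose that $u$ and $v$ have different centers at level $i$. Then the earlier center is within $\rho2^{i-2}$ of exactly one of them. By Lemma 1, at most $2\cdot2^{2d}$ members of $Y_i$ can play this role. Each does so with probability at most $\mathrm{dist}(u,v)/2^{i-2}$. Summing over these members and over $i\ge\ell$ gives the bound. ∎

The dissection changes only when some $\rho2^{\ell-2}$ equals the distance between two points. Trying these values and $\rho=1$ produces every dissection, and there are polynomially many.

**Cells.** Put $h=\lceil\log_2(\kappa L/\epsilon)\rceil$ and $M=2^{5dh}$. Let $B$ be a box whose level $\ell$ is in the window of $r$. The *$r$-cells* of $B$ are the boxes in its subtree at level $\max\{\ell-h,b(r)\}$. There are at most $M$ of them, and each has diameter at most

$$w_r(\ell)=2^{\max\{\ell-h,\,b(r)\}}.$$

For two cells, let $\mathrm{far}(Q,Q')$ be the largest distance between a point of $Q$ and a point of $Q'$. If $Q,Q'$ are $r$-cells of $B$, $u\in Q$ and $v\in Q'$, then

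$$\mathrm{dist}(u,v)\le\mathrm{far}(Q,Q')\le\mathrm{dist}(u,v)+2w_r(\ell).\tag{2}$$

### 3.2 Structured Solution

Put $q=\lceil\log_2n\rceil$ and $\eta=\epsilon/(2M)$. Let $p$ be the least integer with $2^{1-p}\le\eta/(2q(L+1))$.

**Definition 1 (Thresholds).** For an integer $x\ge0$, let $\mathrm{round}(x)$ be $x$ with all but its $p$ leading binary digits set to zero. A *threshold* is an integer $x\in[0,n]$ with $\mathrm{round}(x)=x$.

We have $(1-2^{1-p})x\le\mathrm{round}(x)\le x$. The number of thresholds is $\tau=O(2^p\log n)=O(q^2L/\eta)$.

**Definition 2 (Pool).** A *pool* is a tuple $P=(r,H,A,Z,K)$, where

- $r$ is a rate;
- the *home* $H$ is a box whose level is in the window of $r$;
- the *anchor* $A$ and the *depot cell* $Z$ are $r$-cells of $H$;
- the *nominal load* $K$ is a positive threshold.

The pool is *open* at each box of level at least $b(r)$ in the subtree of $H$, including $H$. It *starts* at those of level exactly $b(r)$.

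A box at which $P$ starts is either contained in $A$ or disjoint from it. The same holds for $Z$.

A *fragment* is a nonempty sequence of customers, labeled with a pool and two thresholds $\hat y,\hat z$. The first estimates its number of customers. The second estimates how many of them lie in the anchor.

**Definition 3 (Structured solution).** A *structured solution* is a run of the following process. Initially all customers are *free*. The boxes are visited bottom-up, and three steps are performed in each box $B$, of level $\ell$.

1. **Enlist.** Any free customer of $B$ may cease to be free and become a one-customer fragment of a pool that starts at $B$. Its estimates are $(1,1)$ if it lies in the anchor and $(1,0)$ otherwise.

   Next, consider each vehicle $j$ whose depot lies in $B$ and whose rate $r$ has $b(r)=\ell$. It either declares the load $x_j=0$, or enlists in a pool of rate $r$ that starts at $B$ and has $B\subseteq Z$. In the second case it declares an integer load $x_j\le n$ with $K\le x_j\le(1+\eta)K$.

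2. **Join.** There are $q$ rounds. In each round, some disjoint ordered pairs of fragments in $B$ are concatenated. The two fragments of a pair must belong to the same pool, which must be open at $B$. Each new estimate is the sum of the two old ones, with $\mathrm{round}$ applied.

   A join is charged $r\cdot\mathrm{far}(Q,Q')$. Here $r$ is the rate of the pool, and $Q,Q'$ are the $r$-cells of $B$ containing the two customers that become adjacent.

3. **Close.** Each pool with home $B$ is closed. Every fragment of the pool must have $\hat y=K$ and $\hat z\ge K/(2M)$. The pool must also be *balanced*: it has as many fragments as vehicles, and its number of customers equals the sum of its declared loads.

   A fragment whose first and last customers lie in the $r$-cells $Q,Q'$ of $B$ is charged
$$r\big(\mathrm{far}(Z,Q)+\mathrm{far}(Q',Z)+2w_r(\ell)\big).$$

At the end no customer may be free.

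**Definition 4 (Extended objective).** Let $F$ be the sum of all charges. The *extended objective* is $G=(1+\epsilon)F+\Phi$, with $\Phi$ evaluated on the declared loads.

**Theorem 4 (Structure Theorem).** *Let $S$ be a solution with positive travel cost, and let $W$ be the cost of its most expensive edge. For some $\rho\in[1,2]$ there is a structured solution that declares exactly the loads of $S$ and has $F\le(1+72\epsilon)\,\mathrm{travel}(S)$.*

**Theorem 5 (Dynamic Program).** *For given $W$ and $\rho$, a structured solution minimizing $G$ can be found, if one exists, in time $N^{(\log N/\epsilon)^{c}}$, where $c$ depends only on $d$.*

We prove Theorem 5 in Sect. 4 and Theorem 4 in Sect. 5.

### 3.3 Making the Loads Exact

**Lemma 4.** *If a fragment has $y$ customers, $z$ of them in its anchor, then $\hat y\le y\le(1+\eta)\hat y$ and $\hat z\le z\le(1+\eta)\hat z$.*

*Proof* The estimates are exact at enlistment. By induction, after $i$ rounds counted from level $b(r)$, each estimate lies between $(1-2^{1-p})^i$ times its true value and its true value. A pool is open on at most $L+1$ levels, so $i\le q(L+1)$. The factor is therefore at least $1-\eta/2\ge1/(1+\eta)$. ∎

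**Lemma 5.** *A structured solution can be turned in polynomial time into a solution that has exactly the declared loads and costs at most $G$.*

*Proof* Every customer ends in a fragment of exactly one pool. Consider a pool $(r,H,A,Z,K)$ with $g$ fragments, and put $w=w_r(\mathrm{level}(H))$. By balance it has $g$ vehicles. Match them to the fragments arbitrarily, and connect both ends of each fragment to the depot of its vehicle. That depot lies in $Z$. By (2), if the resulting tours have total length $\lambda$, the charges of the pool add up to at least $r(\lambda+2gw)$.

Let $y_i$ be the load of the $i$th tour and $x_i$ the load declared by its vehicle. Both lie in $[K,(1+\eta)K]$, the first by Lemma 4. Hence
$$\frac{y_i-x_i}{\epsilon}\le\frac{\eta K}{\epsilon}=\frac K{2M}.$$
By Lemma 4 and the closing condition, the tour serves at least $K/(2M)>0$ customers in $A$. By balance, $\sum x_i=\sum y_i$.

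Lemma 2 now gives each vehicle its declared load, at travel cost at most $r((1+\epsilon)\lambda+2gw)$ for the pool. Summing over pools gives travel cost at most $(1+\epsilon)F$. The loads are the declared ones, so $\Phi$ is unchanged. ∎

## 4 The Dynamic Program

**The table specification.** The *type* of a fragment in a box $B$ is $(P,Q,Q',\hat y,\hat z)$. Here $P$ is its pool, of rate $r$, and $Q,Q'$ are the $r$-cells of $B$ containing its first and last customers. A *configuration* of $B$ lists

- the number of free customers in $B$;
- the number of vehicles enlisted so far in the subtree of $B$;
- for each pool open at $B$, the number of its customers, the number of its vehicles and the sum of their declared loads, all counted in the subtree of $B$;
- the number of fragments of each type, for the pools open at $B$.

We discard configurations in which a pool has declared load above $n$, since they cannot become balanced. All entries are then integers in $[0,N]$.

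For each box, each stage of the work in that box and each configuration, the table stores the least cost of a partial run in the subtree that reaches the configuration. This cost is $1+\epsilon$ times the charges so far, plus the values of $\varphi_j$ and $\psi_s$ for the vehicles and depots already treated.

Two partial runs with the same configuration have the same continuations at the same cost. Indeed, fragments of the same type are interchangeable in every later charge and test. Free customers of $B$ are interchangeable too: they can only be enlisted at $B$ or an ancestor, and their type then depends only on that box and the chosen pool.

**The recurrence.** At level $\ell_{\min}$ we begin with all customers of the box free. At a higher box $B$ we add the final configurations of its children, one child at a time. In doing so we replace each $r$-cell of a child by the $r$-cell of $B$ that contains it. Then we follow Definition 3.

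1. For customers, we enumerate how many enlist in each pool that starts at $B$. We treat vehicles one at a time, grouped by depot, trying every pool and declared load and adding $\varphi_j(x_j)$. One temporary counter holds the total load of the current depot, so that $\psi_s$ can be added after its last vehicle. All vehicles of a depot are treated in the same box, because they share a rate.
2. For each round of joins, we enumerate the number of joins for every ordered pair of types, without using more fragments than are available. These numbers determine the charges and the new configuration.
3. We test the closing conditions, add the closing charges, and delete the entries of the pools with home $B$.

Finally we add the configurations of the roots, one at a time. We accept if no customer is free and at most $f$ vehicles are enlisted. Tracing back through the table gives an optimal structured solution.

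**The runtime.** Fix a box of level $\ell$. A pool open there has $b(r)\in[\ell-L,\ell]$. By (1), such rates differ by a factor less than $2^{L+1}$, so there are $O(L/\epsilon)$ of them. For each rate there are at most $L+1$ homes, $M^2$ pairs $(A,Z)$ and $\tau$ nominal loads. A configuration therefore has

$$\Lambda=O(L^2M^4\tau^3/\epsilon)$$

entries. For fixed $d$ we have $L=O(\log(N/\epsilon))$ and $M\le(2\kappa L/\epsilon)^{5d}$. Hence $\Lambda\le(\log N/\epsilon)^{O(1)}$, with an exponent depending only on $d$.

There are $(N+1)^{O(\Lambda)}$ configurations, and each stage enumerates $(N+1)^{O(\Lambda^2)}$ choices. The numbers of boxes and stages are polynomial. This proves Theorem 5. ∎

## 5 Proof of the Structure Theorem (Theorem 4)

Let $e$ be an edge of $S$, with length $|e|$, traveled at rate $r_e$. Call $e$ *good* if its ends share a box at level $b(r_e)+L$. For a good edge, let $\ell(e)$ be the lowest level in the window of $r_e$ at which its ends share a box. Otherwise put $\ell(e)=b(r_e)+L$. Define

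$$X=\sum_e r_e\,w_{r_e}(\ell(e)).$$

**Lemma 6.** *For some $\rho$, all edges of $S$ are good and $X\le9\epsilon\,\mathrm{travel}(S)$.*

*Proof* Choose $\rho$ uniformly. Fix an edge $e$, and write $r=r_e$ and $b=b(r)$. By (1), $|e|\le W/r<2N2^b/\epsilon$. By Lemma 3, $e$ fails to be good with probability at most $2\kappa N/(\epsilon2^L)\le1/(2N)$. So all edges are good with probability at least $1/2$.

We have $2^{\ell(e)}=2^b+\sum_{i=b}^{\ell(e)-1}2^i$, and the ends of $e$ lie in different boxes at each level $i$ of this sum. Lemma 3 thus gives
$$E\big[2^{\ell(e)}\big]\le2^b+\kappa L|e|.$$
Now $w_r(\ell)\le2^b+2^{\ell-h}$ and $2^{-h}\le\epsilon/(\kappa L)$. Together with (1), these yield
$$E\big[r\,w_r(\ell(e))\big]\le\frac{2\epsilon W}{N}+\epsilon r|e|.$$

There are at most $N$ edges and $W\le\mathrm{travel}(S)$, so $E[X]\le3\epsilon\,\mathrm{travel}(S)$. By Markov's inequality, $X>9\epsilon\,\mathrm{travel}(S)$ has probability at most $1/3$. Since $1/2+1/3<1$, a suitable $\rho$ exists. ∎

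Fix such a $\rho$. We build a structured solution that follows $S$. Vehicles unused in $S$ declare load zero.

**Choosing the pools.** Consider a tour $T_j$ with load $x_j\ge1$ and rate $r$. Let $\ell_j$ be the largest $\ell(e)$ over its edges, including the two at the depot. Consecutive points of the tour share a box at level $\ell_j$. So one box $H_j$ of that level contains the whole tour.

Let $Z_j$ be the $r$-cell of $H_j$ that contains the depot. Let $A_j$ be an $r$-cell of $H_j$ with the most customers of $T_j$; it has at least $x_j/M$ of them. At level $b(r)$ we enlist the vehicle and its customers in the pool $(r,H_j,A_j,Z_j,K_j)$, and declare the load $x_j$. The number $K_j$ is chosen below.

**Choosing the joins.** Each edge $e$ of $T_j$ between two customers is joined in the level-$\ell(e)$ box containing its ends. Thus, after the joins in a box $B$ at which the pool is open, the fragments of $T_j$ in $B$ are the maximal runs of consecutive customers of $T_j$ in $B$. Each run is a concatenation of at most $n$ earlier fragments, so $q$ rounds of pairing neighbors suffice to build it.

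After the joins in $H_j$, a single fragment holds all customers of $T_j$. Its estimates $\hat y,\hat z$ do not depend on $K_j$, so we may define $K_j=\hat y$. Lemma 4 gives $K_j\le x_j\le(1+\eta)K_j$. Hence $K_j$ is positive and the declaration is allowed. Lemma 4 also gives

$$\hat z\ge\frac{x_j}{(1+\eta)M}\ge\frac{K_j}{2M},$$

so the fragment can be closed. Each tour contributes one fragment, one vehicle, $x_j$ customers and declared load $x_j$ to its pool. Therefore all pools are balanced.

**Bounding the charges.** By (2), the join for an edge $e$ is charged at most $r|e|+2r\,w_r(\ell(e))$. Closing the fragment of $T_j$ is charged at most the cost of its two depot edges plus $6r\,w_r(\ell_j)$. Since $\ell_j=\ell(e)$ for some edge $e$ of $T_j$, we obtain

$$F\le\mathrm{travel}(S)+8X\le(1+72\epsilon)\,\mathrm{travel}(S).\qquad∎$$

## 6 Proof of Main Theorem 1

Let $S$ be any solution. If its travel cost is zero, Step 1 finds a solution that is at least as good.

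Otherwise the scheme tries the guess $W$ and the dissection of Theorem 4. For this choice, Theorems 4 and 5 give a structured solution with
$$G\le(1+\epsilon)(1+72\epsilon)\,\mathrm{travel}(S)+\Phi(S).$$
Lemma 5 turns it into a solution of cost at most $G$. These costs use the rounded rates, and returning to the original rates loses a further factor $1+\epsilon$ on $\mathrm{travel}(S)$ only.

The dynamic program is run polynomially many times, which gives the stated running time. ∎

*Proof of Corollary 1.* Tables that we do not mention are zero, rates that we do not mention are 1, and $f=m$.

1. Give each vehicle its own depot. Let $\varphi_j$ be infinite on the forbidden loads, equal to the fixed cost on the allowed positive loads, and zero at load zero if that load is allowed.
2. Give each candidate depot $n$ vehicles, with $\varphi_j$ infinite above the vehicle capacity. Let $\psi_s$ be zero at zero, the opening cost up to the depot capacity, and infinite beyond it.
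3. At each point put a customer and a depot with one vehicle, whose allowed loads are $0$ and $k$. A cycle partition gives a solution of equal cost. A solution gives a cycle partition of no greater length, by skipping the depots. ∎

## 7 Extension to Several Kinds of Customers

We prove Theorem 2 by giving each kind its own anchor. A pool is now
$$(r,H,Z,A_1,\dots,A_t,K_1,\dots,K_t),$$
where the $K_i$ are thresholds, not all zero. A fragment carries a pair of estimates $\hat y_i,\hat z_i$ for each kind $i$. They estimate its number of customers of that kind, and how many of those lie in $A_i$.

The conditions on declared loads, closing and total load in Definition 3 are imposed for each kind separately. In the closing charge, $2w_r(\ell)$ becomes $2t\,w_r(\ell)$. The extended objective becomes $(1+\epsilon)^tF+\Phi$. The analysis changes as follows.

**Exact loads.** Lemma 4 holds for each kind. If $K_i=0$, the actual and declared loads of kind $i$ are all zero. For the other kinds we apply Lemma 2 in turn, counting only customers of the current kind. Its proof moves only the customers it counts, so one pass does not affect the hypotheses of the others. After all passes, the tours of a pool have length at most $(1+\epsilon)^t(\lambda+2tgw)$, which gives Lemma 5.

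**Structure.** For each tour, let $A_i$ be a cell with the most customers of kind $i$, and let $K_i$ be the final estimate $\hat y_i$. The argument of Sect. 5 gives $F\le\mathrm{travel}(S)+(2t+6)X$.

**Runtime.** Step 1 and the dynamic program keep each customer count and each load counter once per kind. A configuration has $O(tL^2M^{t+3}\tau^{3t}/\epsilon)$ entries, which is polylogarithmic for fixed $d$, $t$ and $\epsilon$.

For unsplittable demands, let the kinds be the distinct demand values. The load vector of a vehicle or depot then determines its total demand, so the tables can enforce all capacities. ∎

## 8 Hardness on Stars

Exact hardness of limited fleets on trees follows from bin packing [7], and the closely related uniform fixed charge transportation problem is APX-hard [5]. We prove Theorem 3 by applying the 4-Partition reduction of Garey and Johnson [8] to the following result.

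**Theorem 6 [16].** *There are constants $\Delta,\gamma>0$ for which the following is NP-hard. Given three-dimensional matching on three sets of size $\nu$, with every element in between $1$ and $\Delta$ triples, distinguish instances with a perfect matching from those whose matchings all have size at most $(1-\gamma)\nu$.*

Number each set $1,\dots,\nu$, and let $m\le\Delta\nu$ be the number of triples. We create $4m$ items, each a vector of eight digits. A triple $(i,j,l)$ gives the item
$$(\nu-i,\ \nu-j,\ \nu-l,\ 0,\ 1,0,0,0).$$
An element gives one item for each triple containing it, and one of these items is called *primary*. For elements $i,j,l$ of the first, second and third set, the items are respectively
$$(i,0,0,a,0,1,0,0),\qquad(0,j,0,a',0,0,1,0),\qquad(0,0,l,a',0,0,0,1).$$
Here $(a,a')=(2,0)$ for primary items and $(a,a')=(0,1)$ for the others.

Read the vectors as numbers in base $\beta=8\nu+1$, and add $4\beta^8$ to each to get its *size*. Let $k$ be $16\beta^8$ plus the number with digits $(\nu,\nu,\nu,2,1,1,1,1)$. The sizes add up to $mk$, which is polynomial in $\nu$.

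A set of total size $k$ must have four items, and adding four items causes no carries. So the sets of total size $k$ consist exactly of a triple and one item for each of its elements, with all three or none of these primary.

Build a star with one leaf per item, holding as many customers as the size of the item. Put $m$ vehicles of rate 1 and prescribed load $k$ at the center. A perfect matching partitions the items into $m$ sets of size $k$, by giving the primary items to the matched triples. This yields a solution of cost $8m$.

Now take any solution, and form the bipartite graph that joins each vehicle to the leaves it serves. The cost is at least twice the number of edges. Suppose that $m-u$ components contain exactly one vehicle. Every component contains a vehicle, so there are at most $u/2$ other components. The graph has $5m$ vertices, hence at least $4m+u/2$ edges, and the cost is at least $8m+u$.

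The one-vehicle components are disjoint sets of total size $k$. They miss exactly $u$ of the items from the first set, so at least $\nu-u$ of them use primary items. The triples of these components form a matching. If all matchings have size at most $(1-\gamma)\nu$, then $u\ge\gamma\nu\ge\gamma m/\Delta$. The cost is then at least $8m(1+\gamma/(8\Delta))$. ∎

## 9 Conclusion

In constant doubling dimension, a quasipolynomial time scheme can control the load of every vehicle exactly. It needs exact counts only for pools, because errors within a pool can be exchanged away in its anchor. Like its predecessors, the scheme is far too slow for practical use.

Three questions remain. Does routing a mixed fleet with arbitrarily many different capacities have a PTAS in the plane? Can splittable demands written in binary be handled for such a fleet? Can vehicles of very different rates share one depot capacity, a case that our model excludes?
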